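\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[A short proof of consistency in models with explosive drift]{A short proof of strong consistency of the ratio estimator in models with explosive drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a positive process $X$ with drift $a/x-bx$ and additive noise. Mishura, Ralchenko and Yakovliev proved that the ratio of the time integrals of $X$ and $1/X$ converges almost surely to $a/b$ if the noise grows sublinearly and is locally H\"older continuous of order greater than $1/2$. We prove their theorem in a few lines by looking at a point where the integrated drift is maximal. The proof needs no auxiliary equation, comparison theorem or Young integration. It applies to every positive solution with continuous noise and gives an explicit error bound at every horizon. The same argument works for the drift-implicit Euler scheme with any fixed step.
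\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X$ be a positive solution of the equation
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t\Bigl(\frac{a}{X_s}-bX_s\Bigr)ds+G_t,\qquad t\ge0,
\end{equation}
in which $X_0$, $a$ and $b$ are positive constants and $G$ is a continuous process starting from zero. This note concerns the estimation of $\theta=a/b$ by the statistic
\[
\widehat\theta_T=\frac{\int_0^TX_s\,ds}{\int_0^TX_s^{-1}\,ds}.
\]

With Brownian noise, \eqref{eq:model} describes the square root of a Cox--Ingersoll--Ross process \cite{CIR}. For fractional Brownian noise with Hurst index $H>1/2$, positive solutions were studied in \cite{HNS,MY18}, and general H\"older continuous noises were treated in \cite{DMY}. For $b=0$ and $H<1/2$, a strongly consistent estimator of $a$ was obtained in \cite{MY23} by a pathwise method.

The estimator $\widehat\theta_T$ is due to Mishura, Ralchenko and Yakovliev \cite{MRY}. Write $G_T^*=\sup_{0\le t\le T}|G_t|$. Their consistency theorem \cite[Theorem~5]{MRY} states that $\widehat\theta_T\to\theta$ a.s., provided that the Gaussian noise $G$ is locally H\"older continuous of some order $\lambda>1/2$ and
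\begin{equation}\label{eq:growth}
G_T^*/T\to0\qquad\text{a.s. as }T\to\infty.
\end{equation}
This is the theorem that we reprove. The quasi-likelihood construction in the same paper is independent of it and is not discussed here.

The proof in \cite{MRY} is the only one known to us. It introduces a second process $\widetilde X$, the solution of \eqref{eq:model} with $b=0$, and establishes its H\"older continuity. It then expands $\widetilde X^2$ by the chain rule and integration by parts for Young integrals, and solves a quadratic inequality to get $\widetilde X_T=o(T)$. A comparison theorem transfers this bound to $X$, so that the integrated drift is $o(T)$. Finally, the Cauchy--Schwarz inequality and a second quadratic inequality bound the denominator of $\widehat\theta_T$ from below.

We keep from \cite{MRY} the idea of showing that the integrated drift is $o(T)$, but we estimate this integral directly. It is bounded from below because $X$ is positive. It is bounded from above because it can reach a new maximum only when the drift is nonnegative, that is, when $X\le\sqrt\theta$. The inequality $a/x+bx\ge2\sqrt{ab}$ then finishes the proof. No integral with respect to the noise appears, so the H\"older assumption serves only to guarantee that the solution exists.

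The closest earlier estimates are the pathwise upper bounds in \cite[Theorem~2.1]{MY19} and \cite[Theorem~2.5]{DMY}. They restart the equation at the last crossing of a fixed level and apply Gronwall's inequality. Their constants grow exponentially in $T$, so as stated they do not give consistency. Our maximum point plays the part of that last crossing time, and the sign of the drift takes the place of Gronwall's inequality. Subtracting an additive noise and examining a derivative at a maximum are both classical devices. The inequality $a/x+bx\ge2\sqrt{ab}$ is a pointwise substitute for the Cauchy--Schwarz step of \cite{MRY}, which also appears in \cite[Lemma~4.3]{MY23}.

Section~\ref{sec:prelim} fixes the notion of solution and recalls when one exists. Section~\ref{sec:ratio} contains the proof, followed by examples. Section~\ref{sec:scheme} carries the argument over to the numerical scheme used in \cite{MRY}.

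\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ has continuous paths and $G_0=0$. It need not be Gaussian.

\begin{definition}
A \emph{positive solution} of \eqref{eq:model} is a process $X$ whose paths are a.s.\ continuous, take values in $(0,\infty)$ and satisfy \eqref{eq:model} for all $t\ge0$.
\end{definition}

The following existence result is known.

\begin{theorem}[\cite{DMY}]\label{thm:existence}
Suppose that, for some $\lambda>1/2$, almost every path of $G$ is $\lambda$-H\"older continuous on each bounded interval. Then \eqref{eq:model} has a unique positive solution.
\end{theorem}

This is \cite[Theorem~2.3 and Remark~2.4]{DMY} with lower barrier $\varphi\equiv0$ and singularity exponent $\gamma=1$. Indeed, the drift is Lipschitz on $(\varepsilon,\infty)$ for each $\varepsilon>0$, it is at least $a/(2x)$ for $0<x\le\sqrt{\theta/2}$, and $\gamma>(1-\lambda)/\lambda$.

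\begin{remark}\label{rem:scope}
Theorem~\ref{thm:existence} is part of the setting of \cite{MRY}, where it defines the observed process. Our proof does not use it. We treat an arbitrary positive solution, so Theorem~\ref{thm:main} below contains \cite[Theorem~5]{MRY} in full.
\end{remark}

\section{Estimation of the ratio of the drift parameters}\label{sec:ratio}

\subsection{Error bound and strong consistency}

Put $c=\max\{X_0,\sqrt\theta\}$.

\begin{theorem}\label{thm:main}
Let $X$ be a positive solution of \eqref{eq:model}. Then, almost surely, for all $T>0$,
\begin{equation}\label{eq:bound}
\frac{|\theta-\widehat\theta_T|}{\theta+\widehat\theta_T}\le\frac{c+G_T^*}{2\sqrt{ab}\,T}.
\end{equation}
In particular, if \eqref{eq:growth} holds, then $\widehat\theta_T\to a/b$ a.s.\ as $T\to\infty$.
\end{theorem}

\begin{proof}
Fix a path and $T>0$. The integrated drift
\[
L_t=\int_0^t\Bigl(\frac{a}{X_s}-bX_s\Bigr)ds=X_t-X_0-G_t
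\]
is continuously differentiable, since $X$ is continuous and positive. Let $\tau$ be a point where $L$ attains its maximum on $[0,T]$. If $\tau>0$, the left difference quotients of $L$ at $\tau$ are nonnegative, so $a/X_\tau-bX_\tau\ge0$, that is, $X_\tau\le\sqrt\theta$. If $\tau=0$, then $X_\tau=X_0$. In both cases $X_\tau\le c$. Together with $X_T>0$, this gives
\begin{equation}\label{eq:chain}
-X_0-G_T\le L_T\le L_\tau\le c-X_0-G_\tau,
\end{equation}
and hence $|L_T|\le c+G_T^*$. By the definition of $\widehat\theta_T$,
\[
r_T:=\frac{\theta-\widehat\theta_T}{\theta+\widehat\theta_T}
=\frac{L_T}{\int_0^T(a/X_s+bX_s)\,ds}.
\]
The integrand in the denominator is at least $2\sqrt{ab}$, which proves \eqref{eq:bound}. Under \eqref{eq:growth} we get $r_T\to0$, and so $\widehat\theta_T=\theta(1-r_T)/(1+r_T)\to\theta$.
\end{proof}

\begin{remark}[Rate of convergence]\label{rem:rate}
Let $\varepsilon_T$ denote the right-hand side of \eqref{eq:bound}. Since $\theta+\widehat\theta_T\le2\theta+|\widehat\theta_T-\theta|$, we have
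\[
|\widehat\theta_T-\theta|\le\frac{2\theta\varepsilon_T}{1-\varepsilon_T}
\qquad\text{whenever }\varepsilon_T<1.
\]
Under \eqref{eq:growth}, the error is therefore $O\bigl((1+G_T^*)/T\bigr)$ a.s.
\end{remark}

\subsection{Examples of driving processes}

By Remark~\ref{rem:scope}, all the noises listed in \cite[Section~4.2]{MRY} are covered. The examples below give an explicit rate, a noise outside the H\"older assumption, and a case of asymptotic equality in \eqref{eq:bound}.

\begin{example}[Fractional noises]
Let $G$ be a multiple of a fractional Brownian motion, or of a Riemann--Liouville fractional Brownian motion, with $H\in(1/2,1)$. Then Theorem~\ref{thm:existence} applies. We recall the standard growth estimate for such self-similar processes; cf.\ \cite{MRS}. By Fernique's theorem \cite{Fernique}, $K=\mathbb E\exp\{\eta(G_1^*)^2\}$ is finite for some $\eta>0$. Self-similarity and Markov's inequality give
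\[
\mathbb P\Bigl(G_{2^n}^*>2^{nH}\sqrt{2\eta^{-1}\log n}\Bigr)\le Kn^{-2},\qquad n\ge1.
\]
By the Borel--Cantelli lemma and the monotonicity of $G^*$, we have $G_T^*=O(T^H\sqrt{\log\log T})$ a.s. Remark~\ref{rem:rate} now yields
\[
\widehat\theta_T-\theta=O\bigl(T^{H-1}\sqrt{\log\log T}\bigr)\qquad\text{a.s.}
\]
\end{example}

\begin{example}[Wiener noise]
Let $G=\sigma W$, where $W$ is a Wiener process and $0<\sigma^2\le2a$. The Cox--Ingersoll--Ross equation
\[
dR_t=(2a+\sigma^2-2bR_t)\,dt+2\sigma\sqrt{R_t}\,dW_t,\qquad R_0=X_0^2,
\]
satisfies Feller's condition $2(2a+\sigma^2)\ge4\sigma^2$, so its solution stays positive \cite{CIR}. By It\^o's formula, $X=\sqrt R$ is a positive solution of \eqref{eq:model}. Since $W$ satisfies \eqref{eq:growth}, Theorem~\ref{thm:main} gives strong consistency, although $W$ is not H\"older continuous of any order greater than $1/2$. In this Markov case consistency can also be derived from the ergodic theorem.
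\end{example}

\begin{example}[Linear noise]
Let $G_t=\mu t$ with $\mu\ne0$. Then $X'=a/X-bX+\mu$. The right-hand side is decreasing in $X>0$ and vanishes at $x_\mu=(\mu+\sqrt{\mu^2+4ab})/(2b)$. Hence $X_t\to x_\mu$ and $\widehat\theta_T\to x_\mu^2\ne\theta$. Thus \eqref{eq:growth} cannot be weakened to $G_T^*=O(T)$. Moreover, as $T\to\infty$ the two sides of \eqref{eq:bound} tend to
\[
\frac{|\mu|}{\sqrt{\mu^2+4ab}}\qquad\text{and}\qquad\frac{|\mu|}{2\sqrt{ab}}.
\]
The quotient of these limits tends to $1$ as $\mu\to0$, so the factor $1/(2\sqrt{ab})$ in \eqref{eq:bound} cannot be reduced.
\end{example}

\section{The discretized model}\label{sec:scheme}

The simulations in \cite[Section~5]{MRY} use the drift-implicit Euler scheme; see \cite{DMY2}. Write $f(x)=a/x-bx$ and fix a step $\delta>0$. Starting from $x_0=X_0$, the scheme defines $x_k>0$ by
\begin{equation}\label{eq:scheme}
x_k=x_{k-1}+\delta f(x_k)+G_{k\delta}-G_{(k-1)\delta},\qquad k\ge1.
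\end{equation}
This determines $x_k$ uniquely, because $x\mapsto x-\delta f(x)$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. The estimator is computed as
\[
\widehat\theta_{N,\delta}=\frac{\sum_{k=0}^{N-1}x_k}{\sum_{k=0}^{N-1}x_k^{-1}}.
\]

\begin{theorem}\label{thm:scheme}
For all $\delta>0$ and $N\ge1$, with $T=N\delta$,
\[
\frac{|\theta-\widehat\theta_{N,\delta}|}{\theta+\widehat\theta_{N,\delta}}
\le\frac{c+\delta|f(X_0)|+G_T^*}{2\sqrt{ab}\,T}.
\]
In particular, under \eqref{eq:growth}, $\widehat\theta_{N,\delta}\to a/b$ a.s.\ as $N\to\infty$ for every fixed $\delta$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:scheme} gives
\[
\ell_n:=\delta\sum_{k=1}^nf(x_k)=x_n-X_0-G_{n\delta},\qquad n\ge0.
\]
Let $m$ maximize $\ell_n$ over $0\le n\le N-1$. Either $m=0$, or $\delta f(x_m)=\ell_m-\ell_{m-1}\ge0$. In both cases $x_m\le c$, and as in \eqref{eq:chain} we obtain $|\ell_{N-1}|\le c+G_T^*$. Furthermore,
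\[
\frac{\theta-\widehat\theta_{N,\delta}}{\theta+\widehat\theta_{N,\delta}}
=\frac{\delta f(X_0)+\ell_{N-1}}{\delta\sum_{k=0}^{N-1}(a/x_k+bx_k)},
\]
and the last denominator is at least $2\sqrt{ab}\,T$. This proves the bound. Convergence follows as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The limit does not depend on $\delta$, which agrees with the weak influence of the step observed in \cite[Section~5.4]{MRY}. Theorem~\ref{thm:scheme} concerns data generated by \eqref{eq:scheme}. It makes no claim about discrete observations of the exact solution.
\end{remark}

\end{document}
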